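# A SHORT PROOF OF YUKICH'S RATE THEOREM FOR CLASSES OF BOUNDED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be the coordinates on a countable product of copies of a probability space $(S,\mathscr S,P)$, and let $Pr$ be the product measure. For an integrable function $f$ put

$$Pf:=\int f\,dP,\qquad S_n(f):=\sum_{i=1}^n\bigl(f(X_i)-Pf\bigr).$$

Yukich [10, Theorem 2.1] considered classes $\mathscr G_n$ of bounded functions whose bracketing entropy grows like $h(n)$ and whose second moments are at most $V(n)$. Under an entropy integral condition, together with growth and monotonicity conditions, he obtained the rate

$$\sup_{g\in\mathscr G_n}|S_n(g)|=O\bigl((n\,h(n)V(n))^{1/2}\bigr)\quad\text{a.s.}$$

We give a short proof which uses only the inequalities of Hölder and Doob and the Borel–Cantelli lemma. It dispenses with his assumption $h(x)=O(x^{1/2})$.

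The printed statement needs two corrections. The functions must be bounded in the supremum norm, rather than the essential supremum norm. Also, $h$ must be nondecreasing up to a constant factor, which follows from the hypotheses of [10] when the classes are nested. We prove the theorem with these corrections, and show that it is false if either one is omitted.

In [10] the theorem is reduced to a double series criterion. That criterion is proved by adapting the chaining argument of [9], with two cases according to the size of $h(n)V(n)/n$. As in Dudley [2], the chain is stopped at a scale tuned to $n$. Today one could start instead from an exponential inequality under bracketing, such as those of Massart [4, Theorem 6.8] or van de Geer and Lederer [3, Theorem 8]. The work then lies in the proof of that inequality, which combines Bernstein's inequality with the adaptive truncation of Bass [1] and Ossiander [6]; see also Pollard [7].

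Stopping and truncation both serve to keep the links of the chain within the Gaussian range of Bernstein's inequality. We need neither. If a function is approached through a *decreasing* sequence of upper brackets, then every link after the first is nonpositive. Centered sums of a nonpositive function have a Gaussian upper tail over the whole range. Hence one estimate applies at every scale, and Hölder's inequality adds the scales together.

The separate ingredients are known. Running minima of upper brackets appear, together with truncation, in Shen and Wong [8] and in [3, Section 6]. These are the closest earlier arguments, and we count links as they do. For the one-sided Gaussian bound see Maurer [5]. The use of Doob's inequality on blocks is classical. Our contribution is to use the sign of the links to remove both the truncation and the stopping rule.

Section 2 states the results, and Section 3 contains the whole proof of the rate theorem. Section 4 treats the empirical characteristic function, and Section 5 gives the counterexamples.

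**Basic preliminaries.** Let $\mathscr G_n$, $n\ge1$, be classes of real or complex measurable functions on $S$. Write

$$\|S_n\|_j:=\sup_{g\in\mathscr G_j}|S_n(g)|,\qquad B(n):=\sup_{g\in\mathscr G_n}\sup_{x\in S}|g(x)|,\qquad V(n):=\sup_{g\in\mathscr G_n}P|g|^2 .$$

A single null set may be deleted from $S$, so for countable classes the essential supremum would serve equally well. We assume that $0<V(n)<\infty$ and, as in [10], that $\|S_n\|_n$ is completion measurable.

For measurable $l\le v$, the bracket $[l,v]$ consists of the functions lying between $l$ and $v$ at every point. We denote by $N_{[\,]}(\varepsilon,\mathscr G)$ the least number of brackets with $P(v-l)<\varepsilon$ that cover $\mathscr G$. For a complex class, the brackets must cover the real and imaginary parts of its members. Logarithms are natural.

## 2. The main results

We consider functions $h:[1,\infty)\to(0,\infty)$ such that

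(a) $x/h(x)$ is nondecreasing,

(b) $\log\log x=O(h(x))$ as $x\to\infty$, and

(c) for some $C_0\ge1$, $h(x)\le C_0h(n)$ for all integers $n$ and all $1\le x\le n$.

**THEOREM 2.1.** *Let $h$ satisfy* (a)–(c), *and let $\|S_n\|_j\le\|S_n\|_n$ whenever $j\le n$. Suppose that*

$$N_{[\,]}(\varepsilon,\mathscr G_n)\le 2^{h(n)}N(\varepsilon),\qquad 0<\varepsilon\le\varepsilon_0,\quad n\ge1,\tag{2.1}$$

*for a nonincreasing function $N\ge e$ with*

$$\int_0\left(\frac{\log N(\varepsilon^2)}{h(\log N(\varepsilon^2))}\right)^{1/2}d\varepsilon<\infty.\tag{2.2}$$

*Suppose also that $h(n)V(n)=O(n)$ and that $B(n)\le C_2V(n)$ for all $n$. Then for some finite constant $U_1$,*

$$\limsup_{n\to\infty}\frac{\|S_n\|_n}{(n\,h(n)V(n))^{1/2}}\le U_1\quad\text{a.s.}\tag{2.3}$$

The normalization $N\ge e$ is harmless, since $N$ may be replaced by $\max(N,e)$. Conditions (a) and (b) are conditions (i) and (iii) of [10]. Three further hypotheses of [10] are not used: the continuity of $N$, the bound $h(x)=O(x^{1/2})$, and the lower bound

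$$C_12^{h(n)}\le N_{[\,]}(\varepsilon,\mathscr G_n),\qquad 0<\varepsilon\le\varepsilon_0,\quad n\ge 1.\tag{2.4}$$

Condition (c) is not listed in [10]. It holds when $h$ is nondecreasing. It also follows from the hypotheses of [10] when $\mathscr G_1\subset\mathscr G_2\subset\cdots$. Indeed, (2.1) and (2.4) then give $h(j)\le h(n)+\log_2(N(\varepsilon_0)/C_1)$ for integers $j\le n$. Moreover $\inf_nh(n)>0$ by (b), and $h(x)\le2h(\lfloor x\rfloor)$ by (a).

For a law $P$ on $\mathbf R$, let $\varphi$ be its characteristic function and let $\varphi_n(t):=n^{-1}\sum_{k\le n}e^{itX_k}$. Put

$$M_P(\varepsilon):=\inf\{M\ge e:\ P(|x|>M)<\varepsilon\}.$$

Yukich conjectured that his Corollary 2.4 holds without the assumption $h(x)=O(x^{1/2})$. Theorem 2.1 confirms this for nondecreasing $h$.

**COROLLARY 2.2.** *Let $h$ be nondecreasing and satisfy* (a) *and* (b). *If* (2.2) *holds with $M_P$ in place of $N$, then for some finite constant $U_1$,*

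$$\limsup_{n\to\infty}\ \Bigl(\frac n{h(n)}\Bigr)^{1/2}\sup_{|t|\le2^{h(n)}}|\varphi_n(t)-\varphi(t)|\le U_1\quad\text{a.s.}$$

The last result accounts for our two departures from the wording of [10].

**PROPOSITION 2.3.** *Theorem 2.1 becomes false if $B(n)$ is defined by essential suprema. It also becomes false if* (c) *is omitted. Both failures occur even when $N$ is continuous, $h(x)=O(x^{1/2})$ and* (2.4) *holds.*

## 3. Proof of Theorem 2.1

We begin with finite classes. The functions need only be bounded from above.

**LEMMA 3.1.** *Let $D$ be a finite set of real functions with $f\le1$ and $nPf^2\le w$ for all $f\in D$. Then*

$$\log E\exp\Bigl(\max_{f\in D}S_n(f)\Bigr)\le w+\min(\log|D|,\,2n).$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, we have $Pe^f\le\exp(Pf+Pf^2)$. By independence $Ee^{S_n(f)}\le e^w$, and summing over $D$ gives the bound $w+\log|D|$. The other bound holds because $S_n(f)\le n+nP|f|\le2n+w$. Q.E.D.

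From now on assume the hypotheses of Theorem 2.1, and put $a_n:=(n\,h(n)V(n))^{1/2}$.

**LEMMA 3.2.** *There are constants $c,K>0$ such that for all $n$,*

$$E\exp\bigl(c\,h(n)\|S_n\|_n/a_n\bigr)\le e^{Kh(n)}.$$

*Proof.* For $j\ge1$ define the following positive numbers, which do not depend on $n$:

$$\varepsilon_j:=4^{-j}\varepsilon_0,\qquad L_j:=\log N(\varepsilon_j),\qquad q_j^2:=\frac{L_j}{h(L_j)},\qquad r_j^2:=j+2C_0\sum_{i\le j}q_i^2 .$$

The integrand in (2.2) is monotone by (a), so $\sum_j2^{-j}q_j<\infty$. Since $r_j\le j^{1/2}+(2C_0)^{1/2}\sum_{i\le j}q_i$, it follows that $R:=\sum_j2^{-j}r_j<\infty$. Using (c) when $L_j\le n$ and (a) when $L_j>n$, we also have

$$\min(L_j,n)\le C_0\,h(n)\,q_j^2 .\tag{3.1}$$

Fix $n$ and write $h,B,V$ for $h(n),B(n),V(n)$. Let $\mathscr F$ consist of the functions $\pm g$, $g\in\mathscr G_n$, or of their real and imaginary parts in the complex case. Then $\|S_n\|_n\le2\sup_{f\in\mathscr F}S_n(f)$.

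By (2.1), for each $j$ there is a set of at most $2\cdot2^hN(\varepsilon_j)\le e^{h+2L_j}$ functions from which we can choose, for every $f\in\mathscr F$, a function $v_j\ge f$ with $P(v_j-f)\le\varepsilon_j$. Define the chain of $f$ and its links by

$$u_j:=\min(B,v_1,\dots,v_j),\qquad d_1:=u_1,\qquad d_j:=u_j-u_{j-1}\quad(j\ge2).$$

Let $D_j$ be the set of all links $d_j$ obtained as $f$ ranges over $\mathscr F$, and let $Y_j:=\max_{d\in D_j}S_n(d)$. Since $f\le u_m\le v_m$,

$$S_n(f)\le S_n(u_m)+n\varepsilon_m\le Y_1+\dots+Y_m+n\varepsilon_m\qquad\text{for every }m.\tag{3.2}$$

We next bound the size and the number of the links. As $0\le u_j-f\le2B$, we have $P(u_j-f)^2\le2B\varepsilon_j\le2C_2V\varepsilon_j$. Also $|d_1|\le|f|+(u_1-f)$, and $|d_j|\le u_{j-1}-f$ for $j\ge2$. Hence, with $A:=8+8C_2\varepsilon_0$,

$$Pd_j^2\le A\,4^{-j}V,\qquad j\ge1.\tag{3.3}$$

The link $d_j$ is determined by $v_1,\dots,v_j$, so (3.1) gives

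$$\min(\log|D_j|,\,2n)\le\sum_{i\le j}\bigl(h+2\min(L_i,n)\bigr)\le h\,r_j^2.\tag{3.4}$$

Put $p_j:=2^jr_j$ and $\lambda:=2ch/a_n=2c\,(h/(nV))^{1/2}$. Since $\lambda B\le2cC_2(hV/n)^{1/2}$ and $hV/n$ is bounded, we can fix $c\in(0,\frac12]$, independently of $n$, so that $p_1\lambda B\le1$. Then

$$p_j\lambda d_j\le1\qquad\text{for every }j,$$

because $d_1\le B$ and *all later links are nonpositive*. By (3.3), $nP(p_j\lambda d_j)^2\le Ahr_j^2$. Lemma 3.1 and (3.4) therefore yield

$$\log Ee^{p_j\lambda Y_j}\le(A+1)\,h\,r_j^2 .$$

Since $\sum_j1/p_j\le1$, Hölder's inequality and (3.2) give

$$\log Ee^{\lambda\|S_n\|_n/2}\le\lambda n\varepsilon_m+\sum_{j\le m}\frac1{p_j}\log Ee^{p_j\lambda Y_j}\le\lambda n\varepsilon_m+(A+1)Rh .$$

Let $m\to\infty$ and take $K:=(A+1)R$. Q.E.D.

*Proof of Theorem 2.1.* Let $E'$ denote integration in $X_{n+1}$ alone. For almost every $(X_1,\dots,X_n)$,

$$\|S_n\|_n=\sup_{g\in\mathscr G_n}|E'S_{n+1}(g)|\le E'\|S_{n+1}\|_{n+1},$$

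because $\|S_{n+1}\|_n\le\|S_{n+1}\|_{n+1}$. Thus $\|S_n\|_n$ is a submartingale, and so is $\exp(t\|S_n\|_n)$ for each fixed $t>0$. Doob's maximal inequality with $t=c\,h(m)/a_m$, followed by Lemma 3.2, gives

$$Pr\Bigl\{\max_{n\le m}\|S_n\|_n>Ua_m\Bigr\}\le e^{-(cU-K)h(m)},\qquad m\ge1,\quad U>0.\tag{3.5}$$

From $V\le B^2\le C_2^2V^2$ we get $V(n)\ge C_2^{-2}$, so $a_n\to\infty$. Hence the sets

$$I_k:=\{n:\ 2^{k-1}<a_n\le2^k\}$$

are finite. Ignore the empty ones and let $m_k:=\max I_k$. Since $a_n=O(n)$, we have $2^k=O(m_k)$. By (b) there is then a $\delta>0$ such that $h(m_k)\ge\delta\log k$ for all large $k$.

Choose $U$ with $(cU-K)\delta\ge2$. For $m=m_k$ and $k$ large, the right side of (3.5) is at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $n\in I_k$,

$$\|S_n\|_n\le Ua_{m_k}\le2Ua_n .$$

This is (2.3) with $U_1=2U$. Q.E.D.

*Remark.* The theorem also holds if (2.1) counts brackets with $P(v-l)^2\le\varepsilon V(n)$. In that case $P(u_j-f)^2\le\varepsilon_jV$, so (3.3) holds with another constant $A$. The last term in (3.2) becomes $n(\varepsilon_mV)^{1/2}$, which still tends to zero as $m\to\infty$.

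## 4. Proof of Corollary 2.2

The classes $\mathscr G_n:=\{x\mapsto e^{itx}:|t|\le2^{h(n)}\}$ are nested and have $B(n)=V(n)=1$. By (a), $h(n)\le h(1)n$. The suprema are measurable by continuity in $t$. It remains to check (2.1) and (2.2).

Let $0<\varepsilon\le1$ and $M:=M_P(\varepsilon)$, so that $P(|x|>M)\le\varepsilon$. The interval $[-2^{h(n)},2^{h(n)}]$ contains at most $3\cdot2^{h(n)}M/\varepsilon$ multiples of $\varepsilon/M$. Each $t$ in the interval is within $\varepsilon/M$ of such a multiple $s$, and then

$$|e^{itx}-e^{isx}|\le\rho(x):=\varepsilon+2\cdot1_{\{|x|>M\}},\qquad P\rho\le3\varepsilon .$$

The brackets with endpoints $\cos sx\pm\rho(x)$ and $\sin sx\pm\rho(x)$ give (2.1) with $N(7\varepsilon):=6M_P(\varepsilon)/\varepsilon$. Since $h$ is nondecreasing,

$$\frac{\log N(7\varepsilon)}{h(\log N(7\varepsilon))}\le\frac{\log M_P(\varepsilon)}{h(\log M_P(\varepsilon))}+\frac{\log(6/\varepsilon)}{h(1)} ,$$

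and (2.2) follows. Q.E.D.

## 5. Proof of Proposition 2.3

*Essential suprema.* Let $P$ be Lebesgue measure on $[0,1]$, $h(x):=x^{1/2}$ and $b_n:=2^{h(n)}$. Let $\mathscr G_n$ consist of the constant $1$ and the functions $b1_{\{x\}}$ with $0\le b\le b_n$ and $x\in[0,1]$. These classes are nested, $V(n)=1$, and the largest essential supremum is $1$. For $\varepsilon\le1$,

$$b_n/\varepsilon\le N_{[\,]}(\varepsilon,\mathscr G_n)\le3b_n/\varepsilon .$$

For the upper bound, use the bracket $[1,1]$ and the brackets $[0,b_n1_J]$, where $J$ runs through a partition into $\lfloor b_n/\varepsilon\rfloor+1$ equal intervals. For the lower bound, note that a bracket $[l,v]$ containing some $b_n1_{\{x\}}$ has $l\le0\le v$ a.e. Hence $P(v\ge b_n)<\varepsilon/b_n$, while these sets $\{v\ge b_n\}$ must cover $[0,1]$.

Thus all the hypotheses hold with $N(\varepsilon)=3/\varepsilon$. But taking $x=X_1$ shows that $\|S_n\|_n\ge2^{\sqrt n}$, so (2.3) fails.

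*Omission of* (c). For $k\ge1$ let $n_k:=2^{16^k}$ and $s_k:=2^kn_k^{1/2}$, and put $s_0:=0$. Note that $s_k<n_k<s_{k+1}$. Define

$$h(x):=\tfrac14\log\log(x+e)+8^kx/s_k,\qquad s_{k-1}<x\le s_k .$$

Then $h(x)/x$ is decreasing, so (a) holds, and (b) is clear. Since $x/s_k\le\log x/\log s_k$ for $e\le x\le s_k$, we have $h(x)=o(\log x)$. Moreover,

$$h(s_k)\ge8^k,\qquad h(n_k)=k\log2+O(1)\le0.7k+O(1).$$

Let $S$ consist of disjoint sets $T_k$, each having $s_k$ points of mass $1/(2n_k)$, and one further point carrying the remaining mass. Put $\pi_k:=P(T_k)$. Then $\pi_ks_k=4^k/2$ and $\sum_{i>k}\pi_i<2\pi_{k+1}$.

Let $\mathscr G_n$ consist of the constants $1,2,\dots,\lfloor2^{h(n)}\rfloor$ and the indicators of all sets contained in some $T_k$. Then $\|S_n\|_j$ does not depend on $j$, and $B(n)\le V(n)\le4^{h(n)}=n^{o(1)}$. Distinct constants require distinct brackets when $\varepsilon\le1$, so (2.4) holds with $C_1=\frac12$.

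If $\varepsilon\ge2\pi_{k+1}$, a single bracket covers the indicators coming from all the $T_i$ with $i>k$. Therefore

$$N_{[\,]}(\varepsilon,\mathscr G_n)\le2^{h(n)}+1+\sum_{i\le k}2^{s_i}\le2^{h(n)}e^{s_k}.$$

Choose a continuous nonincreasing $N$ on $(0,2\pi_1]$ with $\log N=s_k$ on $[3\pi_{k+1},2\pi_k]$. Then (2.1) holds, and the integral in (2.2) is at most

$$\sum_k\bigl(3\pi_ks_k/h(s_k)\bigr)^{1/2}\le\sum_k\bigl(3\cdot2^{-k-1}\bigr)^{1/2}<\infty .$$

So every hypothesis other than (c) is satisfied.

Now take $n=n_k$. For $x\in T_k$, the number $S_n(1_{\{x\}})$ is an integer minus $\frac12$. At least half of these numbers have the same sign, and summing them gives

$$\|S_n\|_n\ge s_k/4=2^{k-2}n^{1/2}.$$

On the other hand, $(n\,h(n)V(n))^{1/2}=O(k^{1/2}2^{0.7k}n^{1/2})$. Hence the limit superior in (2.3) is infinite at every sample point. Q.E.D.
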